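\documentclass[lettersize,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ts}{T_{\mathrm{stop}}}

\begin{document}
\title{Active Sequential Signal Detection\\ with Any Number of Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential detection of signals in $K$ independent data streams is studied when a single stream is observed at a time and the two familywise error probabilities are controlled at levels $\alpha$ and $\beta$. For fixed $K$, Xing and Fellouris found a policy that minimizes to first order, for all $k$ at once, the expected time of the $k$th signal declaration (or of termination, if earlier), provided that $|\log\beta|=O(|\log\alpha|)$. We prove non-asymptotic lower bounds for these criteria, and upper bounds for an index policy, with remainders that scale with $k$ rather than $K$. Three conclusions follow. First, for fixed $K$, simultaneous first-order optimality needs no relation between $\alpha$ and $\beta$. Second, under a second-moment condition, it holds uniformly in $K$ and $k$ when the criteria are averaged over any prior with bounded conditional odds, although the policy does not use the prior. Third, for small error levels, each optimal averaged criterion is given by an explicit water-filling formula up to a bounded number of observations per declaration, but no single policy is that accurate for every $k$. The smallest worst-case excess per declaration is of order $\log\log K$. It equals $(\log\log K)/I+O(1)$ when all signals have the same Kullback--Leibler divergence $I$, and the index policy attains it.
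\end{abstract}

\section{Introduction}
Consider a monitoring system that has access to many channels but can read only one of them at a time. Some channels carry a signal, and each of these should be reported as soon as the evidence allows, because action on it need not wait for the others. Spectrum sensing, fault localization and the screening of candidate treatments are of this kind. In such applications the number of channels can be far larger than the number of signals needed first, and one would like the early reports not to be slowed down by the size of the system.

The literature on this problem can be arranged by the time that is minimized. This may be (1) \textit{the time to find one signal} \cite{Lai2011,Malloy2013}, (2) \textit{a common decision time for all streams} \cite{CZactive,TF2023}, or (3) \textit{a weighted sum of the individual detection times} \cite{CZS2014,CZindex}, for which index policies are known to be optimal to first order. For the second criterion, when every stream is observed at every instant, Liu and Song \cite{LS2026} recently proved optimality up to a bounded term for a fixed number of streams.

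The closest work to ours is that of Xing and Fellouris \cite{XF}. With $T_k$ the time of the $k$th signal declaration and $\Ts$ the termination time, they propose to minimize $\Exp_B[T_k\wedge\Ts]$ for all $k$ and all sets of signals $B$, subject to familywise error levels $\alpha$ and $\beta$. Their policy runs a Sequential Probability Ratio Test (SPRT) in each stream, and begins with a pass through the streams in which unpromising ones are set aside. Their main result is that this policy attains all the minima to first order as $\alpha,\beta\to0$ with $|\log\beta|=O(|\log\alpha|)$, the number of streams $K$ being fixed. The last restriction matters: with their thresholds, the ratio of the expected time of the first declaration to the best achievable one can be unbounded in $K$ (Remark~\ref{rem:old}).

In this work we remove the condition on the error levels and let $K$ be arbitrary. Our policy gives the $i$th easiest stream a false-alarm probability slightly below $\alpha/i$. It samples according to an index that adds the time needed to confirm a stream to a multiple of the current odds against it. The main result (Theorem~\ref{thm:main}) compares this policy with every competitor, for all $K$, $k$, $\alpha$ and $\beta$. It has the following consequences.
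\begin{enumerate}
\item For fixed $K$, the policy has the optimality property of \cite{XF}, under the same assumptions on the distributions, however $\alpha$ and $\beta$ go to zero (Corollary~\ref{cor:fixed}).
\item When the criteria are averaged over $B$, the policy is first-order optimal \emph{uniformly} in $K$ and $k$ (Corollary~\ref{cor:uniform}).
\item Serving all $k$ with one policy has an unavoidable cost of order $\log\log K$ observations per declaration. We find this cost up to an additive constant when the signals are equally difficult (Corollary~\ref{cor:price}).
\end{enumerate}

Related criteria appear in good-arm identification \cite{Kano,Cho} and in bandit multiple testing \cite{JJ2018,KSJ2020,Lin2026}. These works allow unknown distributions, which we do not, but their finite-sample bounds are not matched with the exact leading constant uniformly in $K$. In particular, Kano et al.\ \cite{Kano} point out a gap between their bounds when there are many arms or near ties. For simple hypotheses and averaged criteria, our bounds cover both situations.

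Several ideas are borrowed. As in \cite{XF,Kano}, the lower bound changes the distribution of one stream at a time, and the reason why noises must be explored is that of Lai and Robbins \cite{LR}. The index is modeled on the Gittins index, and we analyze it through its running maximum, which is Weber's prevailing charge \cite{Weber}. That device is known to solve the problem of driving $k$ of several independent Markov chains to their targets \cite{DTW,GJSS}. Those results do not apply directly here, since the familywise constraints couple the streams and a competitor need not use local tests. Splitting $\alpha$ along a summable sequence is the alpha-spending method of online testing; see \cite{FS}.

Section~\ref{sec:form} gives the formulation and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:sprt} describes the tests, Section~\ref{sec:quick} presents the sampling rule and the optimality results, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

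\section{Problem formulation}\label{sec:form}
\subsection{Streams and policies}
We use the model of \cite{XF}. There are $K\ge2$ independent streams. The observations in stream $i\in[K]:=\{1,\dots,K\}$ are i.i.d., with density $g_i$ if it is a \emph{signal} and $f_i$ if it is a \emph{noise}. We write $\Pro_B$ and $\Exp_B$ when the set of signals is $B$. The Kullback--Leibler divergences $I_i:=\int g_i\log(g_i/f_i)$ and $J_i:=\int f_i\log(f_i/g_i)$ are assumed positive and finite, and the streams are labeled so that
\[
I_1\ge I_2\ge\dots\ge I_K .
\]
Let $X_i(n)$ be the observation obtained the $n$th time stream $i$ is sampled. The log-likelihood ratio of this stream is
\[
\lambda_i(n):=\sum_{t=1}^n\log\frac{g_i(X_i(t))}{f_i(X_i(t))},\qquad \lambda_i(0):=0 .
\]

Let $\cF(n)$ be generated by the observations collected up to time $n$ and by an independent randomization. A policy $\delta=(S,\Ts,D)$ consists of an $\cF(n-1)$-measurable choice $S(n)\in[K]$ of the stream sampled at time $n$, a stopping time $\Ts$, and $\cF(n)$-measurable sets $D(n)$ of declared signals. These satisfy $D(0)=\emptyset$ and $D(n-1)\subseteq D(n)\subseteq D(n-1)\cup\{S(n)\}$. We write $N_i(n)$ for the number of observations from stream $i$ up to time $n$.

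Throughout, $\alpha,\beta>0$ and $\eta:=\alpha+\beta<1$. The class $\Delta(\alpha,\beta)$ contains the policies for which, for every $B\subseteq[K]$,
\[
\Pro_B(\Ts<\infty)=1,\qquad \Pro_B(D(\Ts)\not\subseteq B)\le\alpha,\qquad \Pro_B(B\not\subseteq D(\Ts))\le\beta .
\]

\subsection{Performance criteria}
Let $T_k:=\inf\{n\le\Ts:|D(n)|=k\}$, with $\inf\emptyset=\infty$, and
\[
\cJ_{B,k}:=\inf_{\delta\in\Delta(\alpha,\beta)}\Exp_B[T_k\wedge\Ts],\qquad k\in[K+1].
\]
The value $k=K+1$ corresponds to the total sample size.

The infimum $\cJ_{B,k}$ allows a policy that starts with the streams in $B$. When $K$ is large no single policy can compete with this for every $B$, since merely locating a lone signal takes a time of order $K$. We therefore also consider, for a distribution $\pi$ on the subsets of $[K]$,
\[
R_{\pi,k}(\delta):=\sum_B\pi(B)\,\Exp_B[T_k\wedge\Ts],\qquad
\cJ_{\pi,k}:=\inf_{\delta\in\Delta(\alpha,\beta)}R_{\pi,k}(\delta).
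\]
The error constraints are still imposed for every $B$, and the policies in the infimum may depend on $\pi$ and $k$. For $\rho\ge1$, we call $\pi$ \emph{$\rho$-balanced} if
\[
\pi(B)/\rho\le\pi(B\cup\{j\})\le\rho\,\pi(B)\qquad\text{for all }B\text{ and }j\notin B .
\]
The uniform distribution is $1$-balanced. The definition allows dependence between the streams: it asks only that the odds of each stream being a signal, given the status of the others, lie in $[1/\rho,\rho]$.

The letter $c$ denotes absolute constants, which may change from line to line, and $c_\rho$ stands for $c\rho(1+\log\rho)$.

\subsection{First-passage times}
For real $x$, define
\[
U_i(x):=\Exp_{\{i\}}\big[\inf\{n\ge0:\lambda_i(n)\ge x\}\big],\qquad
V_i(x):=\Exp_{\emptyset}\big[\inf\{n\ge0:\lambda_i(n)\le-x\}\big].
\]
These functions are finite, and $U_i(x)\sim x/I_i$, $V_i(x)\sim x/J_i$ as $x\to\infty$ \cite[Ch.~3]{Gut}. They are nondecreasing, vanish for $x\le0$, and are subadditive by the strong Markov property. Wald's identity gives $U_i(x)\ge x/I_i$ and $V_i(x)\ge x/J_i$. We fix a number
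\[
h\ge\max_{i\in[K]}\max\{U_i(1),V_i(1)\},
\]
so that $1/I_i\le h$. Subadditivity and the inequality $1+y\le\log r+e^y/r$ give
\begin{equation}\label{eq:V}
V_j(y)\le h(1+y)\quad(y\ge0),\qquad V_j(y)\le h\Big(\log r+\frac{e^y}{r}\Big)\quad(y\in\mathbb R,\ r\ge1).
\end{equation}

The theorems below need no further assumption. In two corollaries we suppose that the streams are \emph{$\epsilon$-regular}: for every $i$, $I_i,J_i\ge\epsilon$ and the second moment of $\lambda_i(1)$ is at most $1/\epsilon$ under both densities. Lorden's inequality \cite{Lorden} bounds the expected overshoot of a random walk over any nonnegative level by $\Exp[(X^+)^2]/\Exp[X]$, where $X$ is its increment and $\Exp[X]>0$. For $\epsilon$-regular streams it yields
\begin{equation}\label{eq:lorden}
U_i(x)\le x/I_i+\epsilon^{-3},\qquad V_i(x)\le x/J_i+\epsilon^{-3}\qquad(x\ge0),
\end{equation}
and we then take $h=\epsilon^{-1}+\epsilon^{-3}$.

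\section{Universal lower bounds}\label{sec:lower}
We first define the benchmark against which all policies will be measured. Set
\[
m_i:=\frac{\log(i/\alpha)}{I_i},\qquad b:=\log\frac K\beta,\qquad
W_j(t):=V_j\Big(\log\Big(2+\frac{(t-m_j)^+}{h}\Big)\Big),
\]
and note that $0<m_1<\dots<m_K$. For $B=\{i_1<\dots<i_{|B|}\}$, let $B_k$ consist of its $k\wedge|B|$ smallest elements. Let $n_k(B):=i_k$ if $k\le|B|$, and $n_k(B):=K$ otherwise. For $k\le|B|$ put
\[
w_{B,k}(t):=\sum_{l=k}^{|B|}(t-m_{i_l})^+ .
\]
This function is convex, vanishes up to $m_{i_k}$, and increases strictly afterwards. Hence there is a unique \emph{water level} $\theta_{B,k}\in(m_{i_k},m_{i_k}+hk]$ with $w_{B,k}(\theta_{B,k})=hk$. The benchmark is
\begin{equation}\label{eq:Phi}
\Phi_{B,k}:=\sum_{i\in B_k}m_i+
\begin{cases}
\displaystyle\sum_{j\notin B,\ j<i_k}W_j(\theta_{B,k}), & k\le|B|,\\[3mm]
\displaystyle\sum_{j\notin B}V_j(b), & k>|B|,
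\end{cases}
\qquad\quad \Phi_{\pi,k}:=\sum_B\pi(B)\,\Phi_{B,k}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\pi$ be $\rho$-balanced and $\delta\in\Delta(\alpha,\beta)$.
\begin{enumerate}
\item[(i)] For every $k\in[K+1]$,
\[
R_{\pi,k}(\delta)\ge(1-\eta)\,\Phi_{\pi,k}-c_\rho hk .
\]
\item[(ii)] For at least one $k\le\sqrt K$,
\[
R_{\pi,k}(\delta)\ge(1-\eta)\Big(\Phi_{\pi,k}+\frac{k\log\log K}{I_1}\Big)-c_\rho hk .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The first sum in \eqref{eq:Phi} is the time needed to confirm the $k$ easiest signals. The multiplicity correction in it depends on the labels of these signals, and not on $K$. For $k\le|B|$, the second sum is the cost of exploration. If a stream $j$ that is passed over were in fact a signal, the resulting delay would be about $\theta_{B,k}-m_j$. The stream must be sampled until the odds against it are proportional to this delay. The water level is low when many signals of similar difficulty could serve as replacements.

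Part (ii) has a different source. The scales $k=1,2,4,\dots$ all draw on the same false-alarm probability $\alpha$. One of them must receive a share of order at most $1/\log K$, and its declarations then need an additional $\log\log K$ of log-likelihood ratio.

\section{Active SPRTs with unequal thresholds}\label{sec:sprt}
Let $\ell_1,\dots,\ell_K\ge1$ be \emph{weights}, by which we mean that $\sum_{i\in[K]}1/(i\ell_i)\le1$. Set
\[
a_i:=\log(i\ell_i/\alpha),\qquad \sigma_i:=\inf\{n\ge1:\lambda_i(n)\notin(-b,a_i)\}.
\]
Stream $i$ is \emph{undecided} at time $n$ if $N_i(n)<\sigma_i$. Following \cite{XF}, where the upper thresholds are equal, an \emph{active SPRT} samples only undecided streams, declares stream $i$ when its test ends with $\lambda_i(\sigma_i)\ge a_i$, and terminates when no undecided stream is left.

\begin{theorem}\label{thm:sprt}
Every active SPRT belongs to $\Delta(\alpha,\beta)$, and for every $B$ it satisfies
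\begin{equation}\label{eq:total}
\Exp_B[\Ts]\le\sum_{i\in B}U_i(a_i)+\sum_{j\notin B}V_j(b).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We have $\Ts=\sum_i\sigma_i$, and $\sigma_i$ is at most either one-sided passage time. This gives \eqref{eq:total}. By Ville's inequality, a nonnegative martingale started at $1$ ever reaches $x$ with probability at most $1/x$. So a noise $j$ is declared with probability at most $e^{-a_j}=\alpha/(j\ell_j)$, and a signal is missed with probability at most $e^{-b}=\beta/K$. The union bound completes the proof.
\end{IEEEproof}

The weights enter our upper bound through the two quantities
\[
q_k:=\max_{i\in[K]}\big(\log\ell_i-2|\log(i/k)|\big)^+,\qquad
\omega:=\max_{i\in[K]}\big(U_i(a_i)-a_i/I_i\big).
\]
The second is the cost of overshoot. By \eqref{eq:lorden}, it is at most $\epsilon^{-3}$ for $\epsilon$-regular streams, whatever the weights.

We use two sets of weights. The \emph{universal weights} are
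\begin{equation}\label{eq:univ}
\ell_i:=2\min\{1+\log K,\ 2(1+\log i)^2\}.
\end{equation}
They are valid because $\sum_{i\le K}1/i\le1+\log K$ and $\sum_{i\ge1}1/(i(1+\log i)^2)\le2$. They are nondecreasing, and $\ell_i/\ell_k\le(i/k)^2$ for $i\ge k$. Thus, for every $k\in[K+1]$,
\begin{equation}\label{eq:psi}
q_k\le\log4+\psi_k,\qquad \psi_k:=\min\{\log\log(eK),\ 2\log\log(ek)\}.
\end{equation}
The \emph{weights tuned to a given $k$} are
\begin{equation}\label{eq:tuned}
\ell_i:=(k+i)^2/(ki).
\end{equation}
They are valid because $\sum_{i\ge1}k/(k+i)^2\le1$. Since $\ell_i\le4\max\{i/k,k/i\}$, they give $q_k\le\log4$ for this $k$.

\section{Quick detection of signals}\label{sec:quick}
\subsection{The proposed sampling rule}
After $n$ observations from stream $i$, its \emph{index} is
\begin{equation}\label{eq:index}
\gamma_i(n):=m_i+h\big(e^{-\lambda_i(n)}-2\big)^+ .
\end{equation}
The \emph{index policy} is the active SPRT that always samples the undecided stream with the smallest current index, ties going to the smallest label.

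Thus a stream is left for a harder one only when the odds against it outweigh the difference in confirmation times, and it is resumed if the harder streams disappoint in turn. The index is constant while the odds are below $2$. This gives each newly opened signal a chance of at least $1/2$ of being confirmed without interruption, which limits the number of streams opened.

\begin{theorem}\label{thm:upper}
For any weights, any $\rho$-balanced $\pi$ and any $k\in[K+1]$, the index policy satisfies
\[
\sum_B\pi(B)\big(\Exp_B[T_k\wedge\Ts]-\Phi_{B,k}\big)^+
\le k\Big(\frac{q_k}{I_K}+\omega+c\rho h\,(1+\beta|\log\alpha|)\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Let $\hat\delta$ be the index policy with the universal weights \eqref{eq:univ}. It depends on neither $k$, $\pi$ nor $\rho$. The following is our main result.

\begin{theorem}\label{thm:main}
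For all $K\ge2$ and $\alpha+\beta<1$, the policy $\hat\delta$ belongs to $\Delta(\alpha,\beta)$. For every $\rho$-balanced $\pi$ and every $k\in[K+1]$,
\[
(1-\alpha-\beta)\,R_{\pi,k}(\hat\delta)\le\cJ_{\pi,k}
+k\Big(\frac{\psi_k}{I_K}+\omega+c_\rho h\,(1+\beta|\log\alpha|)\Big).
\]
\end{theorem}
\begin{IEEEproof}
The first claim is Theorem~\ref{thm:sprt}. For the second, bound $R_{\pi,k}(\hat\delta)-\Phi_{\pi,k}$ by Theorem~\ref{thm:upper} and \eqref{eq:psi}, using $1/I_K\le h$. Then apply $(1-\eta)\Phi_{\pi,k}\le\cJ_{\pi,k}+c_\rho hk$, which is Theorem~\ref{thm:lower}(i).
\end{IEEEproof}

\subsection{A fixed number of streams}
We first obtain the optimality property of \cite{XF} without its relative-rate condition.

\begin{corollary}\label{cor:fixed}
Fix $K$, the densities and $h$, and let $\alpha,\beta\to0$ in any manner. For every $B=\{i_1<\dots<i_{|B|}\}$ and $k\in[K+1]$, the policy $\hat\delta$ satisfies
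\[
\Exp_B[T_k\wedge\Ts]\sim\cJ_{B,k}\sim
\begin{cases}
\sum_{l=1}^k|\log\alpha|/I_{i_l}, & k\le|B|,\\[1mm]
\sum_{i\in B}|\log\alpha|/I_i+\sum_{j\notin B}|\log\beta|/J_j, & k>|B|.
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
By \cite[Corollary~III.1]{XF}, which has no rate condition, $\cJ_{B,k}$ is at least $1-o(1)$ times the right-hand side for $k\le K$. The same follows for $k=K+1$ from $\cJ_{B,K+1}\ge\cJ_{B,K}$.

For $k>|B|$, the matching upper bound is \eqref{eq:total}. For $k\le|B|$, apply Theorem~\ref{thm:upper} with $\pi$ uniform. Here $q_k=O(1)$, while $\omega$ and $\beta|\log\alpha|$ are $o(|\log\alpha|)$. Hence $\Exp_B[T_k\wedge\Ts]\le\Phi_{B,k}+o(|\log\alpha|)$. Finally, $m_i\sim|\log\alpha|/I_i$, and $W_j(\theta_{B,k})=O(\log|\log\alpha|)$ by \eqref{eq:V}.
\end{IEEEproof}

\subsection{An arbitrary number of streams}
In this subsection the streams are $\epsilon$-regular, $\pi$ is $\rho$-balanced, and $C_0$ denotes positive constants that depend only on $\epsilon$ and $\rho$.

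\begin{corollary}\label{cor:uniform}
There is $\eta_0=\eta_0(\epsilon,\rho)>0$ such that, if $\alpha+\beta\le\eta_0$, then for all $K\ge2$ and $k\in[K+1]$,
\[
1\le\frac{R_{\pi,k}(\hat\delta)}{\cJ_{\pi,k}}\le1+C_0\Big(\alpha+\beta+\frac{1+\log\log(ek)}{\log(k/\alpha)}\Big).
\]
In particular, as $\alpha,\beta\to0$ in any manner, the ratio tends to $1$ uniformly in $K$, $k$, $\pi$ and the densities.
\end{corollary}
\begin{IEEEproof}
Let $k':=k\wedge K\ge k/2$. A label $i\le k'$ belongs to $B$ with $\pi$-probability at least $1/(1+\rho)$, and it then belongs to $B_k$. Therefore
\[
\Phi_{\pi,k}\ge\frac{1}{(1+\rho)I_1}\sum_{i=1}^{k'}\log\frac i\alpha\ge\frac{k'\,(\log(k'/\alpha)-1)}{(1+\rho)I_1}.
\]
Since $I_1\le\epsilon^{-1/2}$, Theorem~\ref{thm:lower}(i) gives $\cJ_{\pi,k}\ge k\log(k/\alpha)/C_0$ once $\eta_0\le1/2$ is small enough. Now divide the inequality of Theorem~\ref{thm:main} by $(1-\eta)\cJ_{\pi,k}$.
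\end{IEEEproof}

\begin{remark}\label{rem:old}
No active SPRT with the common upper threshold $a=\log(K/\alpha)$ of \cite{XF} has this property. Take identical streams, $\pi$ uniform and $k=1$, and let $K\to\infty$ with $\alpha,\beta$ fixed. The smallest element of $B$ has a geometric tail, so $\Phi_{\pi,1}$ stays bounded, and by Theorem~\ref{thm:upper} so does $\cJ_{\pi,1}$. For the competing policy, let $\Gamma_i$ be the event that $i\in B$ is declared first. A change of measure gives $e^a\Pro_{B\setminus\{i\}}(\Gamma_i)\le\Pro_B(\Gamma_i)$. Lemma~\ref{lem:info}(i) with $x=a$, summed over $i\in B$, then gives $\Exp_B[T_1\wedge\Ts]\ge(1-\eta)(a-1)/I_1\to\infty$ for every $B\ne\emptyset$.
\end{remark}

The next result determines each optimal value up to a bounded amount per declaration. It also shows that an iterated logarithm cannot be avoided in Theorem~\ref{thm:main}. Its condition holds, for example, when $\alpha=\beta\le1/K$ and $K\ge9$.

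\begin{corollary}\label{cor:price}
Suppose that $(\alpha+\beta)\log(K/(\alpha\wedge\beta))\le1$. Then
\begin{equation}\label{eq:value}
|\cJ_{\pi,k}-\Phi_{\pi,k}|\le C_0k\qquad\text{for all }k\in[K+1],
\end{equation}
and
\begin{equation}\label{eq:price}
\frac{\log\log K}{I_1}-C_0\le
\inf_{\delta\in\Delta(\alpha,\beta)}\ \max_{k\in[K+1]}\frac{R_{\pi,k}(\delta)-\cJ_{\pi,k}}{k}
\le\frac{\log\log K}{I_K}+C_0 .
\end{equation}
The upper bound in \eqref{eq:price} is achieved by $\hat\delta$.
\end{corollary}
\begin{IEEEproof}
The benchmark $\Phi_{B,k}$ is a sum of $n_k(B)$ terms. Each is at most $ch\log(K/(\alpha\wedge\beta))$, by \eqref{eq:V} and the bounds $m_i\le h\log(K/\alpha)$ and $\theta_{B,k}\le m_K+hK$. Lemma~\ref{lem:count} and the hypothesis thus give $\eta\,\Phi_{\pi,k}\le C_0k$. The hypothesis also gives $\beta|\log\alpha|\le1$ and $\eta\log\log K\le1$.

Now $\cJ_{\pi,k}\ge\Phi_{\pi,k}-C_0k$ by Theorem~\ref{thm:lower}(i), and $\cJ_{\pi,k}\le\Phi_{\pi,k}+C_0k$ by Theorem~\ref{thm:upper} with the tuned weights \eqref{eq:tuned}. This proves \eqref{eq:value}. Given \eqref{eq:value}, the left inequality in \eqref{eq:price} follows from Theorem~\ref{thm:lower}(ii), and the right one from Theorem~\ref{thm:upper} and \eqref{eq:psi}.
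\end{IEEEproof}

\begin{remark}
For fixed $\epsilon$-regular streams and $k\le|B|$, we have $\theta_{B,k}=m_{i_k}+O(1)$. So \eqref{eq:lorden} gives, as $\alpha\to0$,
\[
\Phi_{B,k}=\sum_{l=1}^k\frac{|\log\alpha|}{I_{i_l}}+\sum_{j\notin B:\ I_j>I_{i_k}}\frac{\log|\log\alpha|}{J_j}+O(1).
\]
Thus \eqref{eq:value} contains a second-order expansion for fixed $K$. Unlike this expansion, \eqref{eq:value} remains valid when $K$ is large or the divergences are nearly tied.
\end{remark}

\section{Conclusion and future directions}\label{sec:concl}
One index policy minimizes all successive declaration times to first order, with no relation between the error levels. On average over the set of signals it does so uniformly in the number of streams, and its worst-case excess per declaration has the smallest possible order, $\log\log K$.

Some questions remain open. The coefficient of $\log\log K$ in \eqref{eq:price} is determined only when $I_1=I_K$. The constants deteriorate with $\rho$, so the uniform results do not cover priors under which the fraction of signals vanishes. We have not optimized the absolute constants or evaluated the policy numerically. Composite hypotheses and the sampling of several streams at once, both raised in \cite{XF}, are also not treated here.

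\appendices
\section{Likelihood ratios}
\begin{lemma}\label{lem:info}
Let $\delta\in\Delta(\alpha,\beta)$, let $T\le\Ts$ be a stopping time, and let $\Gamma\in\cF(T)$.
\begin{enumerate}
\item[(i)] If $i\in B$ and $x$ is a bounded $\cF(T)$-measurable random variable, then
\[
I_i\,\Exp_B[N_i(T)]\ge\Exp_B[x1_\Gamma]-\Exp_{B\setminus\{i\}}[e^x1_\Gamma].
\]
\item[(ii)] If $j\notin B$, $x\in\mathbb R$ and $r\ge1$, then
\[
\Exp_B[N_j(T)]\ge\Pro_B(\Gamma)V_j(x)-h(1+\log r)-\frac{he^x}{r}\,\Pro_{B\cup\{j\}}(\Gamma).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The two distributions of each stream are equivalent, since both divergences are finite, and $T$ is almost surely finite under every set of signals. So the changes of measure below are valid on $\cF(T)$.

(i) We may assume that $\Exp_B[N_i(T)]<\infty$. With $\Lambda:=\lambda_i(N_i(T))$, Wald's identity gives $I_i\Exp_B[N_i(T)]=\Exp_B[\Lambda]$. Put $y:=x1_\Gamma$ and take expectations in $\Lambda\ge y+1-e^{y-\Lambda}$. The claim follows because
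\[
\Exp_B[e^{y-\Lambda}]=\Exp_{B\setminus\{i\}}[e^y]\le1+\Exp_{B\setminus\{i\}}[e^x1_\Gamma].
\]

(ii) Let $\Lambda:=\lambda_j(N_j(T))$. The observations of stream $j$ that are unused at time $T$ are i.i.d.\ and independent of $\cF(T)$. Continuing this stream until $\lambda_j\le-x$ shows that
\[
V_j(x)\le\Exp_B[N_j(T)]+\Exp_B[V_j(x+\Lambda)].
\]
By \eqref{eq:V} and subadditivity, $V_j(x+\Lambda)$ is at most $h(\log r+e^{x+\Lambda}/r)$ and also at most $V_j(x)+he^\Lambda$. Use the first bound on $\Gamma$ and the second on $\Gamma^c$. Since $\Exp_B[e^\Lambda1_\Gamma]=\Pro_{B\cup\{j\}}(\Gamma)$ and $\Exp_B[e^\Lambda]=1$, rearranging gives the claim.
\end{IEEEproof}

\section{Proof of the lower bounds}\label{app:lower}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
For $r,k\ge1$ define
\[
u_r:=\frac1\alpha\sum_C\pi(C)\,\Pro_C(\text{the $r$th declaration is the first false one}),\qquad
v_k:=\frac1k\sum_{r=1}^kru_r .
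\]
The false-alarm constraint gives $\sum_ru_r\le1$, and hence $v_k\le1$. We will show that, for every $k\in[K+1]$ and every $v\in(0,1]$ with $v\ge v_k$,
\begin{equation}\label{eq:master}
R_{\pi,k}(\delta)\ge(1-\eta)\Big(\Phi_{\pi,k}+\frac{\log(1/v)}{I_1}\sum_B\pi(B)|B_k|\Big)-c_\rho hk .
\end{equation}

Fix such $k$ and $v$. Write $T:=T_k\wedge\Ts$, $D:=D(T)$, $N_i:=N_i(T)$ and
\[
G_B:=\{D\subseteq B,\ |D|=|B_k|\}.
\]
This event contains $\{D(\Ts)=B\}$, so $\Pro_B(G_B)\ge1-\eta$. For $|C|>k$, let $\vartheta_C$ solve $w_{C,k+1}(\vartheta_C)=hk$, and put
\[
Q:=\sum_{C:\,|C|>k}\pi(C)\sum_{j\in C_k}(\vartheta_C-m_j)\,\Pro_C(G_C,\ j\notin D).
\]
This quantity will appear with opposite signs in the bounds for signals and for noises.

\emph{1) Signals.} For $i\in D$, let $r_i\le k$ be the position of $i$ in the order of declarations. For $i\in B$, apply Lemma~\ref{lem:info}(i) with $\Gamma=G_B\cap\{i\in D\}$ and with $x=\log(r_i/(\alpha v))$ on $\Gamma$. When the set of signals is $C=B\setminus\{i\}$, the event $\Gamma$ implies that the first false declaration is stream $i$, in position $r_i$. For fixed $C$ these events are disjoint over $i\notin C$. Since $\pi(B)\le\rho\pi(C)$ and $1/I_i\le h$,
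\[
\sum_B\pi(B)\sum_{i\in B}\frac{\Exp_{B\setminus\{i\}}[e^x1_\Gamma]}{I_i}\le\frac{\rho h}{v}\sum_{r=1}^kru_r\le\rho hk .
\]
Moreover, $\sum_{i\in D}\log(k/r_i)\le\log(k^k/k!)\le k$. Consequently,
\begin{equation}\label{eq:sig1}
\sum_B\pi(B)\sum_{i\in B}\Exp_B[N_i]\ge
\sum_B\pi(B)\,\Exp_B\Big[1_{G_B}\Big(\sum_{i\in D}\frac{\log(k/\alpha)}{I_i}+\frac{|B_k|\log(1/v)}{I_1}\Big)\Big]-(1+\rho)hk .
\end{equation}

On $G_B$, let $p:=|B_k\setminus D|=|D\setminus B_k|\le k$. Replacing the elements of $D\setminus B_k$ by $i_{k+1},\dots,i_{k+p}$ does not increase $\sum_{i\in D}1/I_i$. The resulting set has at most $k$ elements, none larger than $n_{2k}(B)$. Since $\log(k/\alpha)/I_i\ge m_i-hi/k$,
\begin{align*}
\sum_{i\in D}\frac{\log(k/\alpha)}{I_i}
&\ge\sum_{i\in B_k}m_i-\sum_{j\in B_k\setminus D}m_j+\sum_{l=k+1}^{k+p}m_{i_l}-h\,n_{2k}(B)\\
&\ge\sum_{i\in B_k}m_i+\sum_{j\in B_k\setminus D}(\vartheta_B-m_j)-hk-h\,n_{2k}(B).
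\end{align*}
The second step is trivial if $p=0$. Otherwise $|B|>k$, and it follows from $\sum_{l=k+1}^{k+p}(\vartheta_B-m_{i_l})\le w_{B,k+1}(\vartheta_B)=hk$. Substituting in \eqref{eq:sig1} and using Lemma~\ref{lem:count},
\begin{equation}\label{eq:sig2}
\sum_B\pi(B)\sum_{i\in B}\Exp_B[N_i]\ge(1-\eta)\sum_B\pi(B)\Big(\sum_{i\in B_k}m_i+\frac{|B_k|\log(1/v)}{I_1}\Big)+Q-c\rho hk .
\end{equation}

\emph{2) Noises when $|B|\ge k$.} Let $j\notin B$ with $j<i_k$, and set $C:=B\cup\{j\}$. Then $|C|>k$, $j\in C_k$ and $w_{C,k+1}=w_{B,k}$, so $\theta_{B,k}=\vartheta_C$. Also $G_B=G_C\cap\{j\notin D\}$. Lemma~\ref{lem:info}(ii), with $\Gamma=G_B$, $r=\rho$ and $x=\log(2+(\vartheta_C-m_j)/h)$, gives
\[
\Exp_B[N_j]\ge(1-\eta)W_j(\theta_{B,k})-h(3+\log\rho)-\frac{\vartheta_C-m_j}{\rho}\,\Pro_C(G_C,\ j\notin D).
\]
Since $\pi(B)\le\rho\pi(C)$, the last terms, weighted by $\pi(B)$ and summed over all such pairs $(B,j)$, total at most $Q$.

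\emph{3) Noises when $|B|<k$.} Now $G_B=\{D(\Ts)=B\}$. For $j\notin B$ and $C:=B\cup\{j\}$, Lemma~\ref{lem:info}(ii) with $x=b$ and $r=\rho$ gives
\[
\Exp_B[N_j]\ge(1-\eta)V_j(b)-h(1+\log\rho)-\frac{hK}{\beta\rho}\,\Pro_C(D(\Ts)=C\setminus\{j\}).
\]
For fixed $C$, the events in the last term are disjoint over $j\in C$, and each is a missed detection. The weighted sum of these terms is therefore at most
\[
hK\sum_{C:\,|C|\le k}\pi(C)\le h\sum_C\pi(C)\,n_{k+1}(C)\le h(1+\rho)(k+1),
\]
by Lemma~\ref{lem:count}.

For each $B$, at most $n_k(B)$ noises are involved in steps 2 and 3. By Lemma~\ref{lem:count}, the terms $h(3+\log\rho)$ and $h(1+\log\rho)$ thus have weighted sum at most $c_\rho hk$. Adding the bounds of steps 2 and 3 to \eqref{eq:sig2} cancels $Q$. Since $T=\sum_iN_i$, this proves \eqref{eq:master}.

\emph{4) Conclusion.} Part (i) is \eqref{eq:master} with $v=1$. For part (ii), note that
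\[
\sum_{d\ge0}v_{2^d}=\sum_rru_r\sum_{d:\,2^d\ge r}2^{-d}\le2 .
\]
At least $\frac12\log K$ powers of two do not exceed $\sqrt K$. One of them, say $k$, therefore has $v_k\le v:=\min\{1,4/\log K\}$. By Lemma~\ref{lem:count}, $\pi(|B|<k)\le(1+\rho)k/K\le(1+\rho)/\sqrt K$. As $0\le\log(1/v)\le\sqrt K$,
\[
\log(1/v)\sum_B\pi(B)|B_k|\ge k\log(1/v)-(1+\rho)k\ge k\log\log K-(\log4+1+\rho)k .
\]
Inserting this in \eqref{eq:master} and using $1/I_1\le h$ proves (ii).
\end{IEEEproof}

\section{Proof of the upper bounds}\label{app:upper}
In this appendix the policy is the index policy. We write $T:=T_k\wedge\Ts$, $N_i:=N_i(T)$ and
\[
\kappa:=2+\beta|\log\alpha|,\qquad \bar z:=m_K+he^b .
\]
The index of an undecided stream is always smaller than $\bar z$. For a signal $i$, define
\[
Z_i:=\begin{cases}\max_{0\le n<\sigma_i}\gamma_i(n), & \lambda_i(\sigma_i)\ge a_i,\\ \bar z, & \text{otherwise.}\end{cases}
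\]
This variable depends only on stream $i$, and $m_i\le Z_i\le\bar z$. Let
\[
L_{B,k}:=n_k(\{i\in B:Z_i=m_i\}).
\]

When $k\le|B|$, order the signals by the pairs $(Z_i,i)$, using the lexicographic order $\prec$. Let $D^*$ consist of the first $k$ signals, and let $Y=Y_{B,k}$ be the $k$th smallest of the $Z_i$. For $i\in B$, let $(Y^i,l^i)$ be the $k$th smallest pair in $B\setminus\{i\}$, with $Y^i:=\infty$ if $|B|=k$. This pair is independent of stream $i$, and $Y\le Y^i$. Because the $m_j$ increase strictly,
\begin{equation}\label{eq:L}
m_j\le Y\quad\text{implies}\quad j\le L_{B,k}.
\end{equation}
Indeed, either $L_{B,k}=K$, or $k$ signals have $Z_i\le m_{L_{B,k}}$. Finally, set
\[
\xi_{B,k}:=\max\{1,\ w_{B,k}(Y)/(hk)\}.
\]

\begin{lemma}\label{lem:block}
Let $F\subseteq B$ with $|F|=k$, and let $(z,l)$ be the largest of the pairs $(Z_i,i)$, $i\in F$. If stream $j$ is selected at a time $n\le T$ while its index is $x$, then $(x,j)\preceq(z,l)$.
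\end{lemma}
\begin{IEEEproof}
This is clear if $z=\bar z$. Otherwise the test of every stream in $F$ ends at its upper threshold. Fewer than $k$ declarations have been made by time $n-1$, so some $i\in F$ is still undecided, and its index $x'$ is at most $Z_i$. The sampling rule gives $(x,j)\preceq(x',i)\preceq(z,l)$.
\end{IEEEproof}

\begin{lemma}\label{lem:tail}
For $i\in B$ and real $t$,
\begin{equation}\label{eq:Z}
\Pro_B(Z_i=m_i)\ge\tfrac12,\qquad (t-m_i)^+\,\Pro_B(Z_i\ge t)\le\kappa h .
\end{equation}
If $k\le|B|$, then also
\begin{equation}\label{eq:xi}
\sum_{i\in B}\Pro_B(Y^i>m_i)\le2k,\qquad \Exp_B[\log\xi_{B,k}]\le c\kappa,\qquad \Exp_B[\log^2\xi_{B,k}]\le c\kappa .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $M:=\sup_ne^{-\lambda_i(n)}$, so that $\Pro_B(M\ge x)\le1/x$ by Ville's inequality. Since $e^b>2$, the event $M<2$ implies $Z_i=m_i$. This gives the first part of \eqref{eq:Z}. For the second part we may assume $m_i<t\le\bar z$. Then $Z_i\ge t$ implies $M\ge\min\{(t-m_i)/h,e^b\}$, and so
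\[
(t-m_i)\,\Pro_B(Z_i\ge t)\le\max\{h,\bar ze^{-b}\}\le h\Big(1+\frac\beta K\log\frac K\alpha\Big)\le\kappa h .
\]

If $Y^i>m_i$ and $Z_i=m_i$, then $i\in D^*$. By independence, $\Pro_B(Y^i>m_i)\le2\Pro_B(i\in D^*)$. Summing over $i$ gives the first part of \eqref{eq:xi}.

On $\{Y\ge t\}$, at most $k-1$ signals have $Z_i<t$. Removing at most $k-1$ terms from $\sum_{i\in B}(t-m_i)^+$ leaves at least $w_{B,k}(t)$. Hence
\[
w_{B,k}(t)\,1\{Y\ge t\}\le\sum_{i\in B}(t-m_i)^+\,1\{Z_i\ge t\}\,1\{Y^i\ge t\}.
\]
Taking expectations and using independence,
\[
w_{B,k}(t)\,\Pro_B(Y\ge t)\le\kappa h\sum_{i\in B:\,m_i<t}\Pro_B(Y^i\ge t)\le2\kappa hk .
\]
Thus $\Pro_B(\xi_{B,k}\ge s)\le2\kappa/s$ for $s>1$. So $\log\xi_{B,k}$ is stochastically smaller than $\log(2\kappa)$ plus a standard exponential variable, which gives both moment bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
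We bound $\Exp_B[T]-\Phi_{B,k}$ by a sum of nonnegative terms and average each of them. Write $L:=L_{B,k}$.

Let $B$ be drawn from $\pi$. Given $B\cap[i-1]$ and the data of the streams in $[i-1]$, the event $\{i\in B,\ Z_i=m_i\}$ has probability at least $1/(2(1+\rho))$, by \eqref{eq:Z}. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:EL}
\sum_B\pi(B)\,\Exp_B[L]\le2(1+\rho)k .
\end{equation}
By the definitions of $q_k$ and $\omega$, we have $U_i(a_i)\le m_i+q_k/I_K+\omega+2h|\log(i/k)|$. If $A\subseteq[L]$ and $|A|\le k$, then $\sum_{i\in A}|\log(i/k)|\le\log(k^k/k!)+L\le k+L$. For such $A$, therefore,
\begin{equation}\label{eq:A}
\sum_{i\in A}U_i(a_i)\le\sum_{i\in A}m_i+k\Big(\frac{q_k}{I_K}+\omega\Big)+2h(k+L).
\end{equation}

If $|B|<k$, then $L=K$, and \eqref{eq:total} together with \eqref{eq:A} for $A=B$ gives
\begin{equation}\label{eq:small}
\Exp_B[T]-\Phi_{B,k}\le k\Big(\frac{q_k}{I_K}+\omega\Big)+2h(k+L).
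\end{equation}
In the remaining steps $|B|\ge k$.

\emph{1) Signals.} Fix $i\in B$ and condition on the other streams. Let $\tau_i:=\inf\{n:\lambda_i(n)\ge a_i\}$ and
\[
\zeta_i:=\inf\{n\ge0:\ (\gamma_i(n),i)\succ(Y^i,l^i)\ \text{ or }\ \lambda_i(n)\le-b\}.
\]
Both are stopping times of stream $i$. We have $N_i\le\tau_i\wedge\zeta_i$: this is immediate if $|B|=k$, and otherwise follows from Lemma~\ref{lem:block} applied to the first $k$ signals of $B\setminus\{i\}$.

If $\zeta_i<\infty$, then $\lambda_i(\zeta_i)\le0$. Indeed, either $\zeta_i=0$, or $\lambda_i(\zeta_i)\le-b$, or $\gamma_i(\zeta_i)>\gamma_i(0)$. On $\{\zeta_i<\tau_i\}$, the strong Markov property thus shows that the expected remaining time to $\tau_i$ is at least $U_i(a_i)$. After averaging over the other streams,
\[
U_i(a_i)=\Exp_B[\tau_i]\ge\Exp_B[\tau_i\wedge\zeta_i]+U_i(a_i)\,\Pro_B(\zeta_i<\tau_i).
\]
On $\{\tau_i\le\zeta_i\}$ we have $\sigma_i=\tau_i$ and $(Z_i,i)\prec(Y^i,l^i)$, so $i\in D^*$. It follows that
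\begin{equation}\label{eq:Ni}
\Exp_B[N_i]\le U_i(a_i)\,\Pro_B(i\in D^*).
\end{equation}

Next we compare $D^*$ with $B_k$. The two sets are equal if $|B|=k$. Otherwise, match the elements of $D^*\setminus B_k$ with those of $B_k\setminus D^*$. Every $i\in D^*$ has $m_i\le Y$, and every signal $i\notin D^*$ has $Y=Y^i\le Z_i$. Hence
\[
\sum_{i\in D^*}m_i-\sum_{i\in B_k}m_i\le\sum_{i\in B\setminus D^*}(Y-m_i)^+\le\sum_{i\in B}(Y^i-m_i)^+\,1\{Z_i\ge Y^i\}.
\]
Conditioning on $Y^i$ and using Lemma~\ref{lem:tail}, the right-hand side has expectation at most $\kappa h\sum_i\Pro_B(Y^i>m_i)\le2\kappa hk$. By \eqref{eq:L}, $D^*\subseteq[L]$. So \eqref{eq:Ni} and \eqref{eq:A} with $A=D^*$ give
\begin{equation}\label{eq:upsig}
\sum_{i\in B}\Exp_B[N_i]-\sum_{i\in B_k}m_i\le k\Big(\frac{q_k}{I_K}+\omega\Big)+2h\big(k+\Exp_B[L]\big)+2\kappa hk .
\end{equation}

\emph{2) Noises with $j<i_k$.} By Lemma~\ref{lem:block} with $F=D^*$, any noise $j$ is sampled up to time $T$ only while its index is at most $Y$. It is therefore not sampled if $Y<m_j$. Otherwise it is not sampled after $-\lambda_j$ has reached $1+\log(2+(Y-m_j)/h)$. Since $Y$ is independent of stream $j$, subadditivity gives
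\begin{equation}\label{eq:Nj}
\Exp_B[N_j]\le\Exp_B\big[1\{m_j\le Y\}\,(W_j(Y)+h)\big],\qquad j\notin B .
\end{equation}

Now let $j<i_k$, and write $\theta:=\theta_{B,k}$ and $\xi:=\xi_{B,k}$. The convex function $w_{B,k}$ vanishes at $m_j$, so
\[
w_{B,k}(m_j+\xi(\theta-m_j))\ge\xi hk\ge w_{B,k}(Y).
\]
Hence $Y-m_j\le\xi(\theta-m_j)$. Subadditivity and \eqref{eq:V} give $W_j(Y)\le W_j(\theta)+h(1+\log\xi)$. By \eqref{eq:xi},
\begin{equation}\label{eq:upnoise}
\sum_{j\notin B,\ j<i_k}\big(\Exp_B[N_j]-W_j(\theta_{B,k})\big)\le c\kappa h\,n_k(B).
\end{equation}

\emph{3) Noises with $j>i_k$.} Put $C:=B\cup\{j\}$, so that $|C|>k$ and $j\in C\setminus C_k$. The $k$th smallest of $\{Z_i:i\in B\}$ has the same law under $\Pro_B$ and $\Pro_C$, and it is at most $Y':=Y_{C,k+1}$. The function of $Y$ in \eqref{eq:Nj} is nondecreasing, and $\pi(B)\le\rho\pi(C)$. Therefore
\begin{equation}\label{eq:far}
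\sum_{B:\,|B|\ge k}\pi(B)\sum_{j\notin B,\ j>i_k}\Exp_B[N_j]
\le\rho\sum_{C:\,|C|>k}\pi(C)\,\Exp_C\Big[\sum_{j\in C\setminus C_k}1\{m_j\le Y'\}\,(W_j(Y')+h)\Big].
\end{equation}

Let $\xi':=\xi_{C,k+1}$ and $\nu:=|\{j\in C:m_j\le Y'\}|$. By \eqref{eq:V} with $r=\xi'$,
\[
W_j(Y')\le h\log\xi'+2h+(Y'-m_j)^+/\xi' .
\]
Also, $\sum_{j\in C\setminus C_k}(Y'-m_j)^+=w_{C,k+1}(Y')\le\xi'h(k+1)$. So the inner sum in \eqref{eq:far} is at most
\[
h\nu(3+\log\xi')+h(k+1).
\]
By \eqref{eq:L}, $\nu\le|C\cap[L_{C,k+1}]|$. By \eqref{eq:Z}, this count is stochastically smaller than the number of fair coin tosses needed to obtain $k+1$ heads, so $\Exp_C[\nu^2]\le6(k+1)^2$. The Cauchy--Schwarz inequality and \eqref{eq:xi} now show that \eqref{eq:far} is at most $c\rho\kappa hk$.

It remains to average \eqref{eq:small}, \eqref{eq:upsig} and \eqref{eq:upnoise} over $B$, using \eqref{eq:EL} and Lemma~\ref{lem:count}, and to add the bound on \eqref{eq:far}. The total is at most $k(q_k/I_K+\omega+c\rho\kappa h)$, as claimed.
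\end{IEEEproof}

\section{A supporting lemma}
\begin{lemma}\label{lem:count}
Let $A$ be a random subset of $[K]$ such that $\Pro(i\in A\mid A\cap[i-1])\ge p>0$ for every $i\in[K]$. Then $\Exp[n_k(A)]\le k/p$ for every $k\ge1$. In particular, if $\pi$ is $\rho$-balanced, then
\[
K\,\pi(|B|<k)\le\sum_B\pi(B)\,n_k(B)\le(1+\rho)k .
\]
\end{lemma}
\begin{IEEEproof}
For $i\in[K]$, the event $\{n_k(A)\ge i\}$ equals $\{|A\cap[i-1]|<k\}$. Hence
\[
k\ge\Exp\big[|A\cap[n_k(A)]|\big]=\sum_{i=1}^K\Pro(i\in A,\ n_k(A)\ge i)\ge p\,\Exp[n_k(A)].
\]
A $\rho$-balanced distribution satisfies the hypothesis with $p=1/(1+\rho)$, and $n_k(B)=K$ whenever $|B|<k$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Lai2011} L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, ``Quickest search over multiple sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, pp. 5375--5386, 2011.
\bibitem{Malloy2013} M. L. Malloy, G. Tang, and R. D. Nowak, ``The sample complexity of search over multiple populations,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 8, pp. 5039--5050, 2013.
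\bibitem{CZactive} K. Cohen and Q. Zhao, ``Active hypothesis testing for anomaly detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 3, pp. 1432--1450, 2015.
\bibitem{TF2023} A. Tsopelakos and G. Fellouris, ``Sequential anomaly detection under sampling constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 12, pp. 8126--8146, 2023.
\bibitem{CZS2014} K. Cohen, Q. Zhao, and A. Swami, ``Optimal index policies for anomaly localization in resource-constrained cyber systems,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 16, pp. 4224--4236, 2014.
\bibitem{CZindex} K. Cohen and Q. Zhao, ``Asymptotically optimal anomaly detection via sequential testing,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 11, pp. 2929--2941, 2015.
\bibitem{LS2026} J. Liu and Y. Song, ``Sequential multiple testing: A second-order asymptotic analysis,'' arXiv:2603.04685, 2026.
\bibitem{XF} Y. Xing and G. Fellouris, ``Active sequential signal detection with asynchronous decisions,'' arXiv:2604.04755, 2026.
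\bibitem{Kano} H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama, ``Good arm identification via bandit feedback,'' \emph{Machine Learning}, vol. 108, no. 5, pp. 721--745, 2019.
\bibitem{Cho} B. Cho, D. Meier, K. Gan, and N. Kallus, ``Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits,'' in \emph{Proc. AISTATS}, 2025.
\bibitem{JJ2018} K. Jamieson and L. Jain, ``A bandit approach to multiple testing with false discovery control,'' arXiv:1809.02235, 2018.
\bibitem{KSJ2020} J. Katz-Samuels and K. Jamieson, ``The true sample complexity of identifying good arms,'' arXiv:1906.06594, 2019.
\bibitem{Lin2026} Z. Lin, W. Ma, Z. Ren, and Y. Wei, ``Sample-efficient multiple testing with adaptive data collection,'' arXiv:2609.26651, 2026.
\bibitem{LR} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, no. 1, pp. 4--22, 1985.
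\bibitem{Weber} R. Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann. Appl. Probab.}, vol. 2, no. 4, pp. 1024--1033, 1992.
\bibitem{DTW} I. Dumitriu, P. Tetali, and P. Winkler, ``On playing golf with two balls,'' \emph{SIAM J. Discrete Math.}, vol. 16, no. 4, pp. 604--615, 2003.
\bibitem{GJSS} A. Gupta, H. Jiang, Z. Scully, and S. Singla, ``The Markovian price of information,'' arXiv:1902.07856, 2019.
\bibitem{FS} D. P. Foster and R. A. Stine, ``$\alpha$-investing: A procedure for sequential control of expected false discoveries,'' \emph{J. Roy. Statist. Soc. B}, vol. 70, no. 2, pp. 429--444, 2008.
\bibitem{Gut} A. Gut, \emph{Stopped Random Walks: Limit Theorems and Applications}, 2nd ed. Springer, 2009.
\bibitem{Lorden} G. Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol. 41, no. 2, pp. 520--527, 1970.
\end{thebibliography}
\end{document}
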